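# Short Lists of Weakly Efficient Points for Problems with Many Quasi Convex Objectives

Claude

*Autonomous unpublished manuscript*

Let $P$ be a minimization problem with $k$ continuous quasiconvex objectives on a compact convex subset of $\mathbb{R}^n$. Assume that its weak efficient set has topological dimension at most $d$, where $d\ge 1$; the choice $d=n$ is always allowed. We prove that one list of at most $C_d\,\varepsilon^{-d}$ points contains a weakly efficient solution of every subproblem that keeps at least $\varepsilon k$ objectives. The constant depends on $d$ only. The exponent $d$ is optimal, even for linear objectives or squared Euclidean distances on a simplex; in these examples $n$ grows as $\varepsilon$ decreases. We also show that $d$ can replace $n$ in the reduction to subproblems with $n+1$ objectives. As a by-product, weak $\varepsilon$-nets for continuous maps from a simplex to $\mathbb{R}^d$ have worst-case size of exact order $\varepsilon^{-d}$.

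Keywords : Multiple objectives, Efficient sets, Quasiconvexity, Topological dimension, Weak $\varepsilon$-nets.

2020 Mathematics Subject Classification: 90C29 52A35 55M10

## 1. Introduction

Let $X$ be a compact convex subset of $\mathbb{R}^n$, let $f_1,\dots,f_k$ be continuous quasiconvex functions on $X$, and let

$$(P)\qquad \min_{x\in X}\,(f_1,\dots,f_k).$$

A subproblem $P_I$ keeps only the objectives indexed by $I$. For convex objectives, Lowe et al. [16] expressed the weak efficient set $\mathit{WEff}\,P$ through the efficient sets of the subproblems. Ward [23] showed that subproblems with at most $n+1$ objectives suffice, and at most $n$ on the boundary. Malivert and Boissard [17] carried these results over to strictly quasiconvex objectives; see also [7], [18]. In this theory $\mathit{WEff}\,P_I$ behaves like a convex hull of the objectives in $I$, and the aim is to handle very many criteria. However, the number of subproblems still grows with $k$, and the bound $n+1$ ignores the shape of the problem at hand.

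We ask what can be done independently of $k$. Suppose that solutions must be proposed before it is known which criteria will be retained, except that at least $\varepsilon k$ of them will be. How many points are needed to be sure that one of them is weakly efficient for the retained criteria? Listing a minimizer of each objective takes $k$ points. We show that $O_d(\varepsilon^{-d})$ points suffice whenever $\mathit{WEff}\,P$ has dimension at most $d$, $d\geq 1$, and that this order is exact for every such $d$. In particular $O_n(\varepsilon^{-n})$ points suffice in $\mathbb{R}^n$, whatever the number of criteria.

When $f_i(x)=\|x-c_i\|^2$ and $X$ contains the points $c_i$, the set $\mathit{WEff}\,P_I$ is the convex hull of $\{c_i:i\in I\}$, and our lists are the weak $\varepsilon$-nets of Alon, Bárány, Füredi and Kleitman [1]. In this special case the exponent $n$ was reached, up to logarithms, in [6]. Rubin [19], [20] lowered it to any number greater than $n-\frac12$ for $n\ge2$. For lower bounds see [5], [4]. These arguments use the linear structure of convex hulls. Their abstract versions [2], [11], [15] require a class of sets closed under intersection, which efficient sets do not form.

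The closest tool that applies to our setting is Gromov's overlap theorem for continuous maps into $\mathbb{R}^n$ [10]. Combined with the greedy method of [1], it gives the exponent $n+1$. We prove a version of that theorem for arbitrary $d$-dimensional complexes, and we gain one power of $\varepsilon$ by a rank argument on a random sample of the objectives. Our examples show that Rubin's further gain extends neither to continuous maps nor to efficient sets measured by their own dimension.

Section 2 fixes the notation. Section 3 replaces $n$ by $d$ in the reduction theorem and then proves the upper bound, Theorem 3.7. Section 4 contains the matching lower bound and the result on continuous maps.

## 2. Basic concepts

Throughout, $X\subset\mathbb{R}^n$ is nonempty, compact and convex. The functions $f_i:X\to\mathbb{R}$ are continuous and quasiconvex, that is, their sublevel sets are convex. For a quasiconvex function $f$, consider the inequality

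$$f(\lambda x+(1-\lambda)y)<\max(f(x),f(y)),\qquad 0<\lambda<1 .$$

As in [17], $f$ is *strictly quasiconvex* if this holds whenever $f(x)\ne f(y)$. Convex functions and linear fractional functions are examples. We call $f$ *strongly quasiconvex* if it holds whenever $x\neq y$.

Write $[k]=\{1,\dots,k\}$. Index sets $I,J\subset[k]$ are always nonempty. We abbreviate

$$E(I)=\mathit{WEff}\,P_I=\{x\in X:\ \text{no } y\in X \text{ has } f_i(y)<f_i(x) \text{ for all } i\in I\},\qquad E=E([k]).$$

The sets $E(I)$ are nonempty and compact, and $E(J)\subset E(I)$ when $J\subset I$. The efficient set $\mathit{Eff}\,P_I$ consists of the $x\in X$ for which no $y\in X$ has $f_i(y)\le f_i(x)$ for all $i\in I$, with one inequality strict. For strictly quasiconvex objectives, Theorem 3.1 of [17] states that

$$E(I)=\cup\{\mathit{Eff}\,P_J:\ J\subset I\}. \tag{1}$$

Let $\Delta$ be the simplex of probability vectors on $[k]$, and let $\Delta_I$ be its face of vectors supported in $I$. Given weights $\mu\in\Delta$ and $0<\varepsilon\le1$, a finite set $L\subset X$ is an *$\varepsilon$-list* if

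$$L\cap E(I)\ne\emptyset\quad\text{whenever}\quad \mu(I):=\sum_{i\in I}\mu_i\ge\varepsilon .$$

For uniform weights the condition on $I$ reads $|I|\ge\varepsilon k$.

The symbol $\dim$ denotes covering dimension. We use the following standard facts [8] about a compact set $K\subset\mathbb{R}^n$.

- One has $\dim K\le n$. A finite union of compact sets of dimension at most $d$ has dimension at most $d$.
- If $\dim K\le d$, every finite open cover $(O_i)$ of $K$ can be shrunk to an open cover $(O_i')$, $O_i'\subset O_i$, in which no point lies in more than $d+1$ sets.
- If $\dim K\le d$, then $K$ is covered by finitely many open subsets of $\mathbb{R}^n$ of arbitrarily small diameter, no $d+2$ of which have a common point. (Slightly thicken a fine closed cover with this property.)

Compactness of $X$ may be replaced by closedness if all sublevel sets are compact. Indeed, fix $x_0\in X$ and a closed ball containing every set $\{f_i\le f_i(x_0)\}$. Points outside the ball are worse than $x_0$ for all objectives, so intersecting $X$ with the ball changes no $E(I)$.

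## 3. Determination of short lists

Adding constants, we may assume that all $f_i$ are positive. For $w\in\Delta$ and $x\in X$ put

$$g(w,x)=\max_i w_if_i(x)-\min_{y\in X}\max_i w_if_i(y).$$

This function is continuous, nonnegative, and quasiconvex in $x$.

**Lemma 3.1.**

*(a) If $w\in\Delta_I$ and $g(w,x)=0$, then $x\in E(I)$.*

*(b) For each $\delta>0$ there is a continuous map $\psi:\Delta\to X$ with $g(w,\psi(w))<\delta$ for all $w$.*

*(c) For each $\eta>0$ there is a continuous map $\psi:\Delta\to X$ with $\operatorname{dist}(\psi(w),E(I))<\eta$ for all $I$ and all $w\in\Delta_I$.*

**Proof.** (a) If $f_i(y)<f_i(x)$ for all $i\in I$, then $\max_i w_if_i(y)<\max_i w_if_i(x)$, so $g(w,x)>0$.

(b) The open sets $\{w:g(w,x)<\delta\}$, $x\in X$, cover $\Delta$. Take a finite subcover, given by points $x_1,\dots,x_r$, and a subordinate partition of unity $(\lambda_j)$. By quasiconvexity, $\psi(w)=\sum_j\lambda_j(w)x_j$ has the required property.

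(c) By (a), $g$ is positive on each of the compact sets $\{(w,x)\in\Delta_I\times X:\operatorname{dist}(x,E(I))\ge\eta\}$. Apply (b) with $\delta$ a positive lower bound for $g$ on all of them. □

Our first theorem contains Theorem 3.2 of [17] for continuous objectives on a compact set. Helly's theorem is replaced by Brouwer's. For other Helly-type results governed by covering dimension, see [12], [14].

**Theorem 3.2.** *If $\dim E\le d$, then*

$$E=\cup\{E(J):\ |J|\le d+1\}.$$

*For strictly quasiconvex objectives, $E(J)$ may be replaced by $\mathit{Eff}\,P_J$ in this formula. For strongly quasiconvex objectives, $1+\dim E$ is the least $m$ such that $E=\cup\{E(J):|J|\le m\}$.*

**Proof.** Suppose that $x\in E$ lies in no $E(J)$ with $|J|\le d+1$. Then there are $\gamma>0$ and, for each such $J$, a point $y_J\in X$ with

$$f_j(y_J)\le f_j(x)-\gamma,\qquad j\in J. \tag{2}$$

Since $x$ is weakly efficient, the sets $O_i=\{z\in E:f_i(z)>f_i(x)-\gamma\}$ form an open cover of $E$. Shrink it so that no point lies in more than $d+1$ sets, and take a subordinate partition of unity. This gives a continuous map $s:E\to\Delta$ such that $s(z)$ has at most $d+1$ nonzero coordinates, and $s_i(z)>0$ implies $z\in O_i$. Extend $s$ to a continuous map $X\to\Delta$.

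For $\delta>0$ take $\psi$ from Lemma 3.1(b). By Brouwer's theorem $\psi\circ s$ has a fixed point $z_\delta$, and $g(s(z_\delta),z_\delta)<\delta$. A cluster point $z$ of these points, as $\delta\to0$, satisfies $g(s(z),z)=0$. Hence $z\in E(J)$, where $J$ is the support of $s(z)$. In particular $z\in E$, so $|J|\le d+1$ and $z\in O_j$ for all $j\in J$. By (2), $f_j(y_J)<f_j(z)$ for all $j\in J$, a contradiction.

The second assertion follows from (1).

Now let the objectives be strongly quasiconvex. If $x\in E(J)$ and $f_j(y)\le f_j(x)$ for all $j\in J$, then $y=x$, since otherwise the midpoint would improve all these objectives. So the map $x\mapsto(f_j(x))_{j\in J}$, taken modulo the line $\mathbb{R}(1,\dots,1)$, embeds $E(J)$ in $\mathbb{R}^{|J|-1}$. A union of sets $E(J)$ with $|J|\le m$ therefore has dimension at most $m-1$. □

For the rest of this section, $d\ge1$ is an integer with $\dim E\le d$.

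We pass to a finite model of $E$. All chains have coefficients in $\mathbb{F}_2$. Let $C_j$ be the vector space whose basis is the set of sequences $(i_0,\dots,i_j)\in[k]^{j+1}$, repetitions being allowed. The boundary $\partial$ of a sequence is the sum of the sequences obtained by omitting one term. In the chain complex $C$ all one-term sequences are homologous. Moreover, every cycle of positive degree is a boundary, namely the boundary of the chain obtained by placing the term $1$ in front of each of its sequences.

Let $T$ be a finite simplicial complex, with chain complex $C(T)$, and let $\varphi:C\to C(T)$ be a chain map. We say that a sequence $\tau$ *meets* a vertex $a$ of $T$ if some simplex occurring in $\varphi(\tau)$ has $a$ as a vertex. We write $E(\tau)$ for $E(I)$, where $I$ is the set of terms of $\tau$.

**Lemma 3.3.** *For each $\eta>0$ there exist a finite simplicial complex $T$ of dimension at most $d$, points $x_a\in E$ indexed by its vertices, and a chain map $\varphi:C\to C(T)$ sending each one-term sequence to a vertex, such that*

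$$\tau\ \text{meets}\ a\ \Longrightarrow\ \operatorname{dist}(x_a,E(\tau))<\eta. \tag{3}$$

**Proof.** Cover $E$ by finitely many open sets $O_a\subset\mathbb{R}^n$ of diameter less than $\eta/2$, each intersecting $E$, no $d+2$ of which have a common point. Choose $x_a\in O_a\cap E$. Let $T$ be the nerve of the cover: its simplices are the sets of indices whose $O_a$ have a common point.

By Lemma 3.1(c) there is a continuous map $\psi:\Delta\to\bigcup_aO_a$ with $\operatorname{dist}(\psi(w),E(I))<\eta/2$ for all $w\in\Delta_I$. Take an iterated barycentric subdivision $\Delta'$ of $\Delta$ so fine that $\psi$ sends the closed star of each vertex $u$ into some set $O_{a(u)}$. Then $u\mapsto a(u)$ is a simplicial map $\Delta'\to T$.

Define $\varphi$ as the composite of three chain maps $C\to C(\Delta)\to C(\Delta')\to C(T)$. The first sends a sequence of distinct terms to the face that they span, and every other sequence to $0$. The second is subdivision. The third is induced by $u\mapsto a(u)$.

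If $\tau$ meets $a$, then $a=a(u)$ for a vertex $u$ of $\Delta'$ lying in the face spanned by the terms of $\tau$. Both $\psi(u)$ and $x_a$ belong to $O_a$, and (3) follows. □

In Lemmas 3.4 and 3.6, $T$ and $\varphi$ are as in Lemma 3.3. Call a sequence $(i_0,\dots,i_d)$ *active at $a$* if one of its initial segments $(i_0,\dots,i_j)$, $0\le j\le d$, meets $a$.

The next lemma is a form of Gromov's overlap theorem [10] in which the target need not be a manifold. Choosing vertices by successive conditional expectations is an idea from Karasev's proof [13]. Here it is combined with a trace computation.

**Lemma 3.4.** *Let $i_0,\dots,i_d$ be independent random elements of $[k]$. There is a vertex of $T$ at which $(i_0,\dots,i_d)$ is active with probability at least $1/(d+1)!$.*

**Proof.** Suppose that this probability is smaller than $1/(d+1)!$ at every vertex. For fixed $v_0,\dots,v_j\in[k]$, let $p_a(v_0,\dots,v_j)$ be the probability that $(v_0,\dots,v_j,i_{j+1},\dots,i_d)$ is active at $a$.

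A *flag* of a $j$-simplex $\alpha$ of $T$ is a chain of faces $\alpha_0\subset\dots\subset\alpha_j=\alpha$ with $\dim\alpha_r=r$. By induction on $j$, we choose $v(\alpha)\in[k]$ for every $j$-simplex $\alpha$ so that

$$\Psi(\alpha):=\sum_{\text{flags of }\alpha}p_{\alpha_0}\big(v(\alpha_0),\dots,v(\alpha_j)\big)<\frac{(j+1)!}{(d+1)!}. \tag{4}$$

To do so, first take $v(\alpha)$ at random with the law of $i_j$. For $j=0$, the mean of $\Psi(\alpha)$ is less than $1/(d+1)!$ by assumption. For $j\ge1$, the mean is the sum of $\Psi(\beta)$ over the $j+1$ facets $\beta$ of $\alpha$, which is less than $(j+1)\,j!/(d+1)!$. In both cases some value of $v(\alpha)$ satisfies (4).

Since $j\le d$, every term of the sum in (4) is less than $1$. Consequently, for every flag,

$$\big(v(\alpha_0),\dots,v(\alpha_j)\big)\ \text{does not meet}\ \alpha_0. \tag{5}$$

Define a linear map $\sigma:C(T)\to C$ by

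$$\sigma(\alpha)=\sum_{\text{flags of }\alpha}\big(v(\alpha_0),\dots,v(\alpha_j)\big).$$

This is a chain map. Indeed, a flag with one member $\alpha_r$, $r<j$, omitted has exactly two completions, so the corresponding terms of $\partial\sigma(\alpha)$ cancel. The remaining terms add up to $\sigma(\partial\alpha)$.

Put $\theta=\varphi\circ\sigma$. As $\alpha_0$ is a vertex of $\alpha$, (5) shows that $\alpha$ does not occur in $\theta(\alpha)$. Thus $\theta$ has trace $0$ on the chains of each degree.

On the other hand, $\theta$ factors through $C$. It therefore induces the zero map on homology in positive degrees. In degree $0$ it sends the classes of all vertices to the class of one vertex, so its trace there is $1$. This contradicts the Hopf trace formula [21], by which the alternating sums of the traces on chains and on homology are equal. □

We first deduce that some point solves a fixed proportion of the small subproblems. For convex hulls, the existence of such a proportion is Bárány's selection theorem [3].

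**Theorem 3.5.** *Let $\dim E\le d$, and let $i_0,\dots,i_d$ be independent random elements of $[k]$. There is a point $x\in E$ which belongs to $E(\{i_0,\dots,i_d\})$ with probability at least $1/(d+1)!$.*

**Proof.** Apply Lemmas 3.3 and 3.4 for a sequence of values $\eta\to0$. Along a subsequence, the selected points $x_a$ converge to some $x\in E$, and the set of sequences active at $a$ stays the same. By (3), $x\in E(\tau)$ for each of these sequences $\tau$. □

There are $m^{d+1}$ sequences in a product of $d+1$ sets of size $m$. The next lemma shows that only $O_d(m^d)$ of them can occur in a triangular system. It is in the spirit of the linear algebra proofs of set-pair inequalities [9].

**Lemma 3.6.** *Let $R_0,\dots,R_d\subset[k]$ have at most $m$ elements each. Let $a_1,\dots,a_N$ be vertices of $T$, and let $\tau_1,\dots,\tau_N$ be sequences, each belonging to $R_0\times\dots\times R_j$ for some $j\le d$. Suppose that $\tau_l$ meets $a_l$, and that $\tau_l$ does not meet $a_h$ when $h<l$. Then $N\le(2d+1)m^d$.*

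**Proof.** The sequences $\tau_l$ are distinct. So at most $m+\dots+m^d\le d\,m^d$ of them have fewer than $d+1$ terms.

We claim that the boundaries of those with $d+1$ terms are linearly independent. Otherwise, a sum $c=\sum_{l\in\Lambda}\tau_l$ of such sequences is a cycle, with $\Lambda\ne\emptyset$. Then $c=\partial b$ for some $b\in C_{d+1}$. Since $T$ has no simplex of dimension $d+1$, we get $\varphi(c)=\partial\varphi(b)=0$.

Let $h=\min\Lambda$. Some simplex with vertex $a_h$ occurs in $\varphi(\tau_h)$, and it occurs in no other $\varphi(\tau_l)$ with $l\in\Lambda$. Hence $\varphi(c)\neq0$, and the claim follows.

These boundaries lie in the space spanned by the sequences in the $d+1$ products $\prod_{r\ne j}R_r$, $0\le j\le d$. That space has dimension at most $(d+1)m^d$. □

We can now prove the main result. Put $B_d=(2d+1)\,2^{d+1}(d+1)!$.

**Theorem 3.7.** *Let $f_1,\dots,f_k$ be continuous and quasiconvex on the compact convex set $X$, and suppose that $\dim\mathit{WEff}\,P\le d$, with $d\ge1$. For all $\mu\in\Delta$ and $0<\varepsilon\le1$ there is an $\varepsilon$-list $L\subset\mathit{WEff}\,P$ with*

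$$|L|\le B_d\,\lceil1/\varepsilon\rceil^{d}.$$

*More precisely, every $I$ with $\mu(I)\ge\varepsilon$ contains a set $J$ with $|J|\le d+1$ and $L\cap\mathit{WEff}\,P_J\ne\emptyset$. For strictly quasiconvex objectives, $J$ can be chosen so that $L\cap\mathit{Eff}\,P_J\neq\emptyset$.*

**Proof.** Put $m=\lceil1/\varepsilon\rceil$. Fix $\eta>0$ and take $T$, $\varphi$, $(x_a)$ from Lemma 3.3. Say that a vertex $a$ *serves* $I$ if it is met by a sequence of at most $d+1$ elements of $I$.

We choose vertices greedily, as in [1]. Suppose that $a_1,\dots,a_{l-1}$ have been chosen and that some $I_l$ with $\mu(I_l)\ge\varepsilon$ is served by none of them. Let $a_l$ be a vertex given by Lemma 3.4 when $i_0,\dots,i_d$ all have the law $\mu$ conditioned on $I_l$. Then $a_l$ serves $I_l$, so it is a new vertex. The process therefore stops, say after $N$ steps. At that point every $I$ with $\mu(I)\ge\varepsilon$ is served by one of $a_1,\dots,a_N$.

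To bound $N$, draw independent samples $R_0,\dots,R_d$, each consisting of $m$ independent elements of law $\mu$. Fix $l\le N$. All $d+1$ samples contain an element of $I_l$ with probability at least

$$\big(1-(1-\varepsilon)^m\big)^{d+1}\ge(1-e^{-1})^{d+1}\ge2^{-(d+1)}.$$

Given this event, the first elements of $I_l$ in the $d+1$ samples are independent, each with the law $\mu$ conditioned on $I_l$. By the choice of $a_l$, they form a sequence active at $a_l$ with probability at least $1/(d+1)!$.

Call $l$ *good* if, for some $j\le d$, a sequence $\tau_l\in R_0\times\dots\times R_j$ has all its terms in $I_l$ and meets $a_l$. We have shown that each $l$ is good with probability at least $1/(2^{d+1}(d+1)!)$. So, for some outcome of the samples, at least $N/(2^{d+1}(d+1)!)$ indices are good.

For $h<l$ the vertex $a_h$ does not serve $I_l$, hence $\tau_l$ does not meet $a_h$. Lemma 3.6, applied to the good indices, gives

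$$N\le 2^{d+1}(d+1)!\,(2d+1)\,m^d=B_d\,m^d .$$

Repeating points if necessary, we obtain from (3) a list of exactly $B_dm^d$ points of $E$ with the following property. For each $I$ with $\mu(I)\ge\varepsilon$, one of the points is within $\eta$ of some $E(J)$, where $J\subset I$ and $|J|\le d+1$.

Let $\eta\to0$. Along a subsequence the lists converge, and for each $I$ both the set $J$ and the position of the point in the list stay the same. Since the sets $E(J)$ are closed, the limit list has the required property. The last assertion follows from (1). □

For strongly quasiconvex objectives $E(I)=\mathit{Eff}\,P_I$, so the list contains an efficient solution of $P_I$ itself. This cannot be required for all convex objectives. On $X=[0,1]$, let half of the objectives be zero and let the others be $|x-c_j|$, with distinct $c_j\in X$. The subproblem formed by the zero objectives and $|x-c_j|$ has $c_j$ as its only efficient point. So $k/2$ points would be needed for $\varepsilon=1/2$.

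## 4. Optimality of the exponent

The examples come from finite projective geometry. Projective planes were used for related obstructions in [2], [22].

Fix $d\ge1$ and a prime power $q$. Let $V=\mathbb{F}_q^{d+1}$, and let $\mathcal S$ be the set of nonzero subspaces of $V$. Subspaces of dimension $1$ are called *points*, and subspaces of dimension $d$ *hyperplanes*. A subspace of dimension $r$ contains

$$N_r=1+q+\dots+q^{r-1}$$

points. The objectives are indexed by the points $p$, so that $k=N_{d+1}$. Let $X$ be the simplex of probability vectors $x=(x_S)_{S\in\mathcal S}$. For a fixed $\delta$ with $0\le\delta<2^{-d-3}$, put

$$f_p(x)=\delta\|x\|^2-\sum_{S\in\mathcal S,\ S\supset p}x_S-\sum_{S\in\mathcal S}2^{-\dim S}x_S. \tag{6}$$

For $\delta=0$ these objectives are linear. For $\delta>0$ they are squared Euclidean distances, up to the factor $\delta$ and additive constants.

**Lemma 4.1.** *For the problem (6), let $x\in E(I)$. The subspaces $S$ with $x_S>0$ form a chain under inclusion, and each of them is spanned by points belonging to $I$. In particular $\dim E\le d$.*

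**Proof.** The objectives are convex, so $x$ minimizes $\sum_pw_pf_p$ over $X$ for some $w\in\Delta_I$. For every subspace $S$, including $\{0\}$, put

$$w(S)=\sum_{p\subset S}w_p,\qquad v(S)=w(S)+2^{-\dim S}.$$

Let $M$ be the maximum of $v$. Since $v(V)>1=v(\{0\})$, it is attained in $\mathcal S$. The partial derivative of $\sum_p w_pf_p$ with respect to $x_S$ is $2\delta x_S-v(S)$. At the minimizer $x$, it takes its least value at every $S$ with $x_S>0$. Hence

$$x_S>0\ \Longrightarrow\ v(S)\ge M-2\delta. \tag{7}$$

Suppose that $x_S,x_{S'}>0$ and that neither subspace contains the other. We use the usual uncrossing argument for supermodular functions. One has

$$w(S+S')+w(S\cap S')\ge w(S)+w(S').$$

Also $2^{-\dim(S\cap S')}\ge2^{-\dim S}+2^{-\dim S'}$ and $2^{-\dim(S+S')}\ge2^{-d-1}$. With (7), these inequalities give

$$v(S+S')+v(S\cap S')\ge v(S)+v(S')+2^{-d-1}\ge2M-4\delta+2^{-d-1}>2M,$$

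which is impossible. So the support of $x$ is a chain.

Next let $x_S>0$, and let $S_0$ be the span of the points of $I$ contained in $S$. Then $w(S_0)=w(S)$. If $S_0\ne S$, we get $v(S_0)\ge v(S)+2^{-d-1}>M$ from (7), which is again impossible.

Finally, a chain in $\mathcal S$ has at most $d+1$ members. So $E$ lies in a union of faces of $X$ of dimension at most $d$. □

**Theorem 4.2.** *Let $d\ge1$ and $0<\varepsilon\le1/6$. There is a problem on a simplex, with $\dim\mathit{WEff}\,P\le d$, for which every $\varepsilon$-list for uniform weights has more than $\frac14(6\varepsilon)^{-d}$ elements. Its objectives can be taken to be linear, or to be squared Euclidean distances.*

**Proof.** Take for $q$ the power of $2$ with $1/(6\varepsilon)<q\le1/(3\varepsilon)$, and consider the problem (6). Then $k\ge q^d>(6\varepsilon)^{-d}$. It suffices to prove the following statement:

$$\begin{gathered}\text{if } L\subset X \text{ and } |L|\le k/4, \text{ there is a set } I \text{ of points of one hyperplane}\\ \text{with } |I|\ge\varepsilon k \text{ and } L\cap E(I)=\emptyset.\end{gathered}\tag{8}$$

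For each $x\in L$ choose a subspace $S(x)$ in the support of $x$. Given a hyperplane $H$, start from the set of its points, and delete all points of $S(x)$ for each $x\in L$ with $S(x)\subset H$. Let $I_H$ be the set that remains.

No $S(x)$ is spanned by points of $I_H$. Indeed, either it is not contained in $H$, or all its points have been deleted. By Lemma 4.1, $L\cap E(I_H)=\emptyset$ whenever $I_H$ is nonempty.

Now choose $H$ uniformly among the $k$ hyperplanes. The space $V$ lies in none of them. A subspace of dimension $r\le d$ lies in $N_{d+1-r}$ of them, and

$$N_r\,N_{d+1-r}\le2q^{r-1}N_{d+1-r}\le2N_d .$$

The mean number of deleted points is therefore at most $|L|\cdot2N_d/k\le N_d/2$. Since $k=qN_d+1\le(q+1)N_d$, some hyperplane satisfies

$$|I_H|\ge\frac{N_d}{2}\ge\frac{k}{2(q+1)}\ge\frac{k}{3q}\ge\varepsilon k .$$

This proves (8). □

The same arguments determine the order of magnitude of weak $\varepsilon$-nets when convex hulls are replaced by continuous images of faces.

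**Theorem 4.3.** *Let $d\ge1$.*

*(a) For every continuous map $h:\Delta\to\mathbb{R}^d$, every $\mu\in\Delta$ and every $0<\varepsilon\le1$, some set of at most $B_d\lceil1/\varepsilon\rceil^d$ points intersects all sets $h(\Delta_I)$ with $\mu(I)\ge\varepsilon$.*

*(b) For $0<\varepsilon\le1/6$ there are $k$ and a continuous map $h:\Delta\to\mathbb{R}^d$ such that any set intersecting all $h(\Delta_I)$ with $|I|\ge\varepsilon k$ has more than $\frac12(12\varepsilon)^{-d}$ elements.*

**Proof.** (a) The proofs of Lemma 3.3 and of the bound in Theorem 3.7 use only three facts: the sets $E(I)$ are compact and increase with $I$, their union has dimension at most $d$, and Lemma 3.1(c) holds. The sets $h(\Delta_I)$ have these properties, with $\psi=h$.

(b) Take the problem of Theorem 4.2 with $\delta>0$. The unique minimizer $u(w)$ of $\sum_pw_pf_p$ depends continuously on $w$, and $u(\Delta_I)\subset E(I)$. Let $Y$ be the set of $x\in X$ whose support is a chain of proper subspaces. By Lemma 4.1, $E(I)\subset Y$ whenever $I$ lies in a hyperplane.

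Choose real numbers $t_S$, $S\in\mathcal S$, algebraically independent over $\mathbb{Q}$. Put $\lambda_r(x)=\sum_{\dim S=r}x_S$, and define $\pi:X\to\mathbb{R}^d$ by

$$\pi(x)=\Big(\lambda_1(x),\dots,\lambda_{d-1}(x),\ \sum_St_Sx_S\Big).$$

We claim that each fibre of $\pi$ contains at most $2^{d-1}$ elements of $Y$.

On $Y$ one has $\lambda_1+\dots+\lambda_d=1$ and $\lambda_{d+1}=0$, so all the $\lambda_r$ are constant on such a fibre. An element $x$ of the fibre is determined by the indicator vector $\chi$ of its support, through $x_S=\lambda_{\dim S}\chi_S$. These vectors vanish wherever $\lambda_{\dim S}=0$, and they all give the same value to $\sum_S\lambda_{\dim S}\chi_St_S$.

Let $e$ be the dimension of their affine hull. Taking differences, we find that $(t_S)$ satisfies $e$ independent linear equations over the field $\mathbb{Q}(\lambda_1,\dots,\lambda_{d-1})$. This field has transcendence degree at most $d-1$, so the algebraic independence of the $t_S$ forces $e\le d-1$. An affine space of dimension $e$ projects injectively on some $e$ coordinates, and hence contains at most $2^e$ vectors with entries in $\{0,1\}$. The claim follows.

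Put $h=\pi\circ u$, and let $L$ intersect all $h(\Delta_I)$ with $|I|\ge\varepsilon k$. Then $Y\cap\pi^{-1}(L)$ intersects $E(I)$ for each such $I$ lying in a hyperplane. By (8) and the claim,

$$2^{d-1}|L|>k/4>\tfrac14(6\varepsilon)^{-d}.$$

This is the stated bound. □

## 5. Conclusion

For continuous quasiconvex objectives on a compact convex set, the dimension $d$ of the weak efficient set controls the subproblems, whatever the numbers of variables and of criteria. Subproblems with $d+1$ objectives cover the weak efficient set. For $d\ge 1$, a list of order $\varepsilon^{-d}$ serves all subproblems of weight at least $\varepsilon$, and no smaller order suffices in general.

The lower bound of Theorem 4.2 uses a number of variables that grows as $\varepsilon$ decreases. For efficient sets in a fixed space $\mathbb{R}^n$ we have proved that the exponent is at most $n$, but we have not determined its best value. The best dependence of the constant on $d$, and the cost of computing a list, also remain open.
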